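\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\argmin}{\operatorname*{argmin}}

\begin{document}

\title[Vanishing damping and hierarchical regularization]
{Weak convergence for a second order evolution equation with vanishing damping and any number of regularizing terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\Phi,U_1,\dots,U_m$ be convex functions on a real Hilbert space, with gradients that are Lipschitz on bounded sets. We study the system
\[
x''(t)+\gamma(t)x'(t)+\nabla\Phi(x(t))+\sum_{k=1}^m\eps_k(t)\nabla U_k(x(t))=0
\]
for a class of dampings that contains $\alpha/t^\theta$, where $0\le\theta\le1$, $\alpha>0$, and $\alpha>3$ if $\theta=1$. For these dampings we prove the following. Whenever the problem of minimizing successively $\Phi,U_1,\dots,U_m$ has a solution, there are controls $\eps_k$ for which every trajectory converges weakly to a solution and $\Phi(x(t))-\min\Phi=o(1/t^{1+\theta})$. No coercivity, error bound or qualification condition is needed. The controls must in general depend on the problem, but one explicit choice serves all solvable subanalytic problems in finite dimension.

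For $m=1$ and a nonincreasing control, we also find two exact thresholds over the class of pairs $(\Phi,U_1)$ with a common minimizer. All trajectories converge weakly to a common minimizer if and only if $\int^{+\infty}t^\theta\eps_1(t)\,dt=+\infty$, and this remains true for the critical damping $3/t$. Away from that damping, the values $U_1(x(t))$ always converge to $\min U_1$ if and only if $\liminf t^{1+\theta}\eps_1(t)>0$.
\end{abstract}

\maketitle

\section{Introduction and statement of the main results}

Let $\HH$ be a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $t_0>0$. Following the work of Attouch, Chbani and Riahi \cite{ACR} on Tikhonov regularization, Elloumi, May and Mnasri \cite{EMM} studied how a second convex potential $U$, switched off slowly, steers the trajectories of
\begin{equation}
x''(t)+\gamma(t)x'(t)+\nabla\Phi(x(t))+\eps(t)\nabla U(x(t))=0. \tag{GAVD}
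\end{equation}
The aim of such a control is to reach a minimizer of $U$ among the minimizers of $\Phi$. We ask whether this aim can always be achieved, and we allow any number $m\ge1$ of criteria:
\begin{equation}
x''(t)+\gamma(t)x'(t)+\nabla\Phi(x(t))+\sum_{k=1}^m\eps_k(t)\nabla U_k(x(t))=0. \tag{HAVD}
\end{equation}
We put $U_0=\Phi$ and $\eps_0=1$. When $m=1$ we write $U,\eps$ for $U_1,\eps_1$. The following hypotheses are in force in the whole paper.

\begin{description}
\item[H$_1$] The functions $U_0,\dots,U_m:\HH\to\mathbb R$ are convex and differentiable, and their gradients are Lipschitz on bounded sets.
\item[H$_2$] The damping $\gamma:[t_0,+\infty)\to(0,+\infty)$ is continuous. The functions
\[
\kappa(t)=\int_t^{+\infty}\exp\Big(-\int_t^s\gamma\Big)ds,\qquad \tau(t)=\int_{t_0}^t\kappa(s)\,ds
\]
are finite, $\tau(t)\to+\infty$, and $\gamma(t)\kappa(t)\le3/2$ for large $t$.
\item[H$_3$] The controls $\eps_k$ are locally absolutely continuous and nonincreasing, and $1\ge\eps_1\ge\dots\ge\eps_m>0$.
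\end{description}

We call the damping \emph{supercritical} if $\limsup_{t\to+\infty}\gamma(t)\kappa(t)<3/2$. These conditions on $\gamma\kappa$ come from Attouch and Cabot \cite{ACa}. Suppose that $t^\theta\gamma(t)\to\alpha\in(0,+\infty)$, where $0\le\theta\le1$ and $\alpha>3$ if $\theta=1$. Then the damping is supercritical, $\kappa(t)\asymp t^\theta$ and $\tau(t)\asymp t^{1+\theta}$. The critical damping $\gamma(t)=3/t$, for which $\kappa(t)=t/2$, satisfies H$_2$ but is not supercritical.

Solutions of the Cauchy problem are global. Indeed, $U_k(y)\ge-C(1+\|y\|)$ by convexity. So for $C'$ large, the function $E=\frac12\|x'\|^2+\sum_k\eps_kU_k(x)+C'(1+\|x\|^2)$ dominates $\frac12(1+\|x\|^2+\|x'\|^2)$ and satisfies $E'\le C''(1+\sum_k|\eps_k'|)E$.

The hierarchical problem is to find a point of $S_m$, where
\[
S_{-1}=\HH,\qquad S_k=\argmin_{S_{k-1}}U_k\quad(0\le k\le m).
\]
We denote by $\ell$ the largest index in $\{0,\dots,m\}$ such that
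\[
\int_{t_0}^{+\infty}\kappa(t)\eps_\ell(t)\,dt=+\infty .
\]

Let us review what is known. For constant damping and $U=0$, weak convergence is due to Alvarez \cite{Al}. Strongly convex regularizers are treated in \cite{AC02,ACR,La}, among many other papers. For a merely convex $U$ and constant damping, Attouch and Czarnecki \cite{AC17} proved weak convergence to a point of $S_1$ under three conditions: $\int\eps=+\infty$, an integrability condition on the Fenchel conjugate of $\Phi$, and the bound $-\eps'\le C\eps^2$. For the first order system, they had removed the analogue of the last bound under compactness assumptions \cite{AC10}. Bo\c t, Chenchene, Csetnek and Hulett \cite{BCCH} treated $\gamma=\alpha/t$ with $\alpha>3$, two levels and power controls, under a geometric condition on $\Phi$. Cabot \cite{Ca} considered several levels for the proximal algorithm in finite dimension. For the critical damping and $U=0$, convergence was proved by Jang and Ryu \cite{JR} and by Bo\c t, Fadili and Nguyen \cite{BFN}; for smaller $\alpha$ see \cite{Mo}. Our starting point is the following result of \cite{EMM}.

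\begin{theorem}[Elloumi, May and Mnasri]\label{EMM}
Let $m=1$, let $U$ be bounded from below, and assume that $S_0\ne\emptyset$ and $\eps(t)\to0$. Suppose that $\gamma$ is absolutely continuous, that $\gamma(t)\ge\alpha/t^\theta$ for large $t$, and that $[(t^\theta\gamma)']^+$ is integrable, where $0\le\theta\le1$, $\alpha>0$, and $\alpha>3$ if $\theta=1$.
\begin{description}
\item[P$_1$] If $t^\theta\eps(t)$ is integrable, every solution converges weakly to a minimizer of $\Phi$.
\item[P$_2$] If $\Phi$ and $U$ have a common minimizer and $\liminf t^{1+\theta}\eps(t)>0$, every solution converges weakly to a common minimizer.
\end{description}
\end{theorem}

Here $t^\theta\gamma(t)$ has a finite limit, so the damping is supercritical. The proofs of P$_2$ and of the theorem in \cite{AC17} show that $U(x(t))$ converges to its optimal value and then apply Opial's lemma. This requires a control that is never much smaller than $1/\tau(t)$. Our first theorem has no such restriction.

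\begin{theorem}[Weak convergence of (HAVD)]\label{Main}
Assume that the damping is supercritical and that the ratios $r_k=\eps_k/\eps_{k-1}$, $1\le k\le m$, are nonincreasing. Suppose that there is $z\in S_\ell$ such that, for $1\le k\le\ell$ and every $M\ge1$,
\begin{equation}
\int_{t_0}^{+\infty}\kappa(t)\sup_{\|y-z\|\le1}\ \sum_{j=0}^kM^j\eps_j(t)\big(U_j(z)-U_j(y)\big)\,dt<+\infty. \tag{C}
\end{equation}
Then every solution of (HAVD) converges weakly to a point of $S_\ell$, and
\begin{equation}\label{rate}
\|x'(t)\|^2+\sum_{k=0}^m\eps_k(t)\,|U_k(x(t))-U_k(z)|=o\big(1/\tau(t)\big).
\end{equation}
If $U_\ell$ is strongly convex, the convergence is strong.
\end{theorem}

Condition (C) is void if $\ell=0$, and it holds trivially if $z$ minimizes each of $U_0,\dots,U_\ell$. For $m=1$ it is a local form of the condition of \cite{AC17}. Indeed, with $\min\Phi=0$ and $p=-\nabla U(z)$, the supremum is at most $\Phi^*(M\eps p)-\sigma_{S_0}(M\eps p)$, where $\Phi^*$ is the conjugate of $\Phi$ and $\sigma_{S_0}$ is the support function of $S_0$. So Theorem \ref{Main} contains P$_1$, P$_2$ and the weak convergence theorem of \cite{AC17}.

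Since (C) is local and the controls may drop abruptly, the hypotheses can be met for every solvable problem. This is our main result.

\begin{theorem}[Selection for every solvable hierarchical problem]\label{Every}
Assume that the damping is supercritical and that $S_m\ne\emptyset$.
\begin{description}
\item[A] There are $C^\infty$ controls $\eps_1,\dots,\eps_m$, satisfying H$_3$ and tending to $0$, for which every solution of (HAVD) converges weakly to a point of $S_m$ and $\Phi(x(t))-\min\Phi=o(1/\tau(t))$.
\item[B] Suppose that, for some $z\in S_m$, $a\in(0,1)$ and $C>0$,
\begin{equation}\label{holder}
U_k(z)-U_k(y)\le C\Big(\sum_{j<k}[U_j(y)-U_j(z)]^+\Big)^a\qquad(\|y-z\|\le1,\ 1\le k\le m).
\end{equation}
This holds if $\dim\HH<\infty$ and the $U_k$ are subanalytic, for instance semialgebraic or real analytic. Then the convergence and the rate in A hold for the controls
\[
\eps_k(t)=\exp\big(s(t)^{1-k/m}-s(t)\big),\qquad s(t)=1+\log(1+\tau(t)),
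\]
and moreover $U_k(x(t))\to U_k(z)$ for every $k$.
\end{description}
\end{theorem}

The next theorem returns to the setting of P$_1$ and P$_2$ and includes the critical damping. With $m=1$ and $U=0$, it gives the continuous-time convergence result of \cite{JR,BFN}.

\begin{theorem}[Weak convergence to a common minimizer]\label{Common}
Assume that $U_0,\dots,U_m$ are bounded from below and that $U_0,\dots,U_\ell$ have a common minimizer. Then every solution of (HAVD) converges weakly to a common minimizer of $U_0,\dots,U_\ell$, and
\[
\sum_{k=0}^m\eps_k(t)\big(U_k(x(t))-\inf U_k\big)=O\big(1/\kappa(t)^2\big).
\]
\end{theorem}

The last theorem shows in what sense these statements cannot be improved.

\begin{theorem}[Optimality]\label{Sharp}
Let $m=1$.
\begin{description}
\item[R$_1$] If $\int^{+\infty}\kappa\eps<+\infty$, there are $\Phi,U$ on $\mathbb R$ with a unique common minimizer, and a solution that does not converge to it. If $\int^{+\infty}\kappa\eps=+\infty$, there are a quadratic $\Phi$ and a linear $U$ on $l^2(\mathbb N)$ such that $S_1=\{0\}$ and every solution is unbounded.
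\item[R$_2$] Let $\HH=\mathbb R$, $\gamma(t)=3/t$, $\Phi(y)=\frac12(y^-)^2$ and $U(y)=y$. There is a smooth nonincreasing control $\eps(t)\asymp t^{-2}$ such that $\ell=1$ and (C) holds, but some solution does not converge.
\item[R$_3$] Let the damping be supercritical. Then $U(x(t))\to\min U$ for all pairs $\Phi,U$ on $l^2(\mathbb N)$ with a common minimizer, and for all solutions, if and only if $\liminf_{t\to+\infty}\tau(t)\eps(t)>0$.
\end{description}
\end{theorem}

\begin{remark}
By R$_1$, no single control solves every problem, so the order of the quantifiers in Theorem \ref{Every}(A) cannot be reversed. By R$_1$ and Theorem \ref{Common}, the condition $\int^{+\infty}\kappa\eps=+\infty$ is necessary and sufficient for the conclusion of P$_2$ to hold for all pairs with a common minimizer. By R$_2$, Theorem \ref{Main} is false for the critical damping.

By R$_3$, the hypothesis of P$_2$ is exactly the condition for convergence of the values. For $\gamma=\alpha/t$ with $\alpha>3$ and $\eps(t)\sim1/(t^2\log t)$, a trajectory can converge weakly to a common minimizer while $U(x(t))$ does not tend to $\min U$. Controls with $\liminf\tau\eps=0$ cannot be avoided in our proof of Theorem \ref{Every}(A). If $\Phi(y)=e^{-1/|y|}$ near $0\in\mathbb R$ and $U(y)=y$, then (C) fails for every control with $\liminf\tau\eps>0$.
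\end{remark}

\section{A general weak convergence criterion}

The purpose of this section is to obtain weak convergence without convergence of the values. Opial's lemma is replaced by a maximum principle and an induction on the levels. The study of excursions away from the solution set is classical when compactness is available \cite{AC02,AC10}. Induction on the number of operators goes back to Amemiya and Ando \cite{AA}. The comparison of two minimizers through the variable $u$ below is the idea behind \cite{JR,BFN}.

Fix $z\in S_\ell$. After adding constants, we assume that $U_k(z)=0$ for all $k$. Put
\[
F_t=\sum_{k=0}^m\eps_k(t)U_k,\qquad G_k=\sum_{j=0}^kU_j^+,\qquad d\mu_k=\kappa\eps_k\,dt,\qquad \eps_{m+1}=0.
\]
For $k\le\ell$, the function $G_k$ is convex and continuous, and its zero set is $S_k$. The measure $\mu_\ell$ is infinite and $\mu_{\ell+1}$ is finite.

For a solution $x$ we set
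\[
u=x+\kappa x',\qquad W=\tfrac12\|x'\|^2+F_t(x),\qquad D=\langle\nabla F_t(x),x-z\rangle-F_t(x).
\]
By convexity $D\ge0$. We have $\kappa'=\gamma\kappa-1$, so $-1\le\kappa'\le\frac12$ for large $t$, and in particular $\int^{+\infty}dt/\kappa=+\infty$. Writing $\partial_tF_t=\sum_k\eps_k'U_k$, direct differentiation gives
\begin{align}
u'&=-\kappa\nabla F_t(x),\qquad W'=-\gamma\|x'\|^2+\partial_tF_t(x),\label{id1}\\
\big(\kappa^2F_t(x)+\tfrac12\|u-z\|^2\big)'&=(2\kappa'-1)\kappa F_t(x)-\kappa D+\kappa^2\partial_tF_t(x),\label{id2}\\
(\kappa^2W)'&=-\kappa\|x'\|^2+2\kappa\kappa'F_t(x)+\kappa^2\partial_tF_t(x).\label{id3}
\end{align}
Finally, solving $\kappa x'+x=u$ shows that, for $s\le t$,
\begin{equation}\label{hull}
x(t)\ \text{belongs to the closed convex hull of}\ \{x(s)\}\cup u([s,t]).
\end{equation}

\begin{lemma}\label{Criterion}
Suppose that $u$ is bounded, that $\kappa D$ is integrable, and that
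\begin{equation}\label{conc}
\int_{t_0}^{+\infty}G_k(x(t))^2\,d\mu_k(t)<+\infty\qquad(0\le k\le\ell).
\end{equation}
Then $x(t)$ converges weakly to a point of $S_\ell$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} A one-sided inequality. By \eqref{hull}, $x$ is bounded. Since $\mu_\ell$ is infinite, there are times $T_n\to+\infty$ such that $G_\ell(x(T_n))\to0$ and $x(T_n)\rightharpoonup p$. Weak lower semicontinuity gives $p\in S_\ell$.

Let $0\le k\le\ell+1$ and $q\in S_{k-1}$. Then $U_j(q)=0$ for $j<k$, so $F_t(q)\le C_q\eps_k(t)$ for some constant $C_q\ge0$. By convexity,
\[
\langle\nabla F_t(x),q-z\rangle\le F_t(q)-F_t(x)+\langle\nabla F_t(x),x-z\rangle=F_t(q)+D .
\]
Hence $\langle u',q-z\rangle\ge-\kappa D-C_q\kappa\eps_k$. Taking $q=p$ and $k=\ell+1$, we see that the negative part of $\langle u',p-z\rangle$ is integrable. Its positive part is then integrable too, because $u$ is bounded. Subtracting, we find an integrable function $\beta\ge0$ such that
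\begin{equation}\label{onesided}
\langle u',q-p\rangle\ge-\beta-C_q\kappa\eps_k\qquad(q\in S_{k-1},\ 0\le k\le\ell+1).
\end{equation}

\textbf{Step 2:} A maximum principle. We call $(a_n,s_n,b_n)$ a \emph{$k$-triple} if
\[
a_n\le s_n\le b_n,\qquad a_n\to+\infty,\qquad \mu_k([a_n,b_n])\to0,
\]
and $x(a_n)$, $x(s_n)$, $x(b_n)$ have weak limits, denoted by $\bar a,\bar s,\bar b$. We shall prove that, for $0\le k\le\ell+1$, every $k$-triple satisfies
\begin{equation}\label{max}
\|\bar s-p\|\le\max\{\|\bar a-p\|,\|\bar b-p\|\}.
\end{equation}

In this step we prove \eqref{max} under the extra assumption $\bar s\in S_{k-1}$. Set
\[
\psi=\langle x-p,\bar s-p\rangle,\qquad \chi=\psi+\kappa\psi'=\langle u-p,\bar s-p\rangle .
\]
By \eqref{onesided} there are numbers $\delta_n\ge0$ tending to $0$ such that $\chi(t)\ge\chi(s)-\delta_n$ whenever $a_n\le s\le t\le b_n$. Suppose that the maximum of $\psi$ on $[a_n,b_n]$ is attained at an interior point $s$. Then $\chi(s)=\psi(s)$, so $\chi\ge\psi(s)-\delta_n$ on $[s,b_n]$. By \eqref{hull}, $\psi(b_n)\ge\psi(s)-\delta_n$. In all cases, therefore,
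\[
\psi(s_n)\le\max\{\psi(a_n),\psi(b_n)\}+\delta_n .
\]
In the limit, $\|\bar s-p\|^2\le\max\{\langle\bar a-p,\bar s-p\rangle,\langle\bar b-p,\bar s-p\rangle\}$, which gives \eqref{max}.

\textbf{Step 3:} Induction on $k$. Since $S_{-1}=\HH$, Step 2 proves \eqref{max} for all $0$-triples. Assume it for all $k$-triples, where $k\le\ell$, and let $(a_n,s_n,b_n)$ be a $(k+1)$-triple. By \eqref{conc}, we can choose $\eta_n>0$ with $\eta_n\to0$ and
\[
\int_{a_n}^{+\infty}G_k(x)^2d\mu_k\le\eta_n^3 .
\]
Consider the compact set
\[
E_n=\{a_n,b_n\}\cup\{t\in[a_n,b_n]:G_k(x(t))\le\eta_n\}.
\]
Let $c_n$ be its last point in $[a_n,s_n]$ and $d_n$ its first point in $[s_n,b_n]$. On $(c_n,d_n)$ we have $G_k(x)>\eta_n$, so $\mu_k([c_n,d_n])\le\eta_n$. Along a subsequence, $(c_n,s_n,d_n)$ is thus a $k$-triple, with limits $\bar c,\bar s,\bar d$. The induction hypothesis gives
\[
\|\bar s-p\|\le\max\{\|\bar c-p\|,\|\bar d-p\|\}.
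\]
If $c_n\in\{a_n,b_n\}$ for infinitely many $n$, then $\bar c\in\{\bar a,\bar b\}$. Otherwise $G_k(x(c_n))\to0$, so $\bar c\in S_k$, and Step 2 applies to the $(k+1)$-triple $(a_n,c_n,b_n)$. In both cases $\|\bar c-p\|\le\max\{\|\bar a-p\|,\|\bar b-p\|\}$. The same argument applies to $\bar d$, and \eqref{max} follows.

\textbf{Step 4:} Conclusion. Let $s_n\to+\infty$ and $x(s_n)\rightharpoonup\bar s$. For large $n$, choose $a_n\le s_n\le b_n$ among the times $T_j$, with $a_n\to+\infty$. Since $\mu_{\ell+1}$ is finite, this is an $(\ell+1)$-triple, and $\bar a=\bar b=p$. Hence $\bar s=p$. The bounded curve $x$ has $p$ as its only weak sequential cluster point, so $x(t)\rightharpoonup p$.
\end{proof}

\section{Weak convergence properties of (HAVD)}

We now prove Theorem \ref{Main}, keeping the notation of Section 2. The functions $U_k$ may take negative values, so an abrupt drop of a control can increase the energy $W$. The next lemma limits this increase. For $M\ge2$, put
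\[
\Omega(t)=\max_{0\le k\le m}\ \sup_{\|y-z\|\le1}\Big(-\sum_{j=0}^kM^j\eps_j(t)U_j(y)\Big)\ge0 .
\]

\begin{lemma}\label{Drop}
Under the hypotheses of Theorem \ref{Main}, $\Omega$ is nonincreasing and $\kappa\Omega$ is integrable. Let $t_0\le a\le t$, $y\in\HH$ and $R\ge\Omega(a)\max\{1,\|y-z\|\}$. Then
\begin{equation}\label{drop1}
0\le\eps_k(t)|U_k(y)|\le2(F_t(y)+R)\qquad(0\le k\le m).
\end{equation}
If the ratios are differentiable at $t$, then also
\begin{equation}\label{drop2}
\partial_tF_t(y)\le\frac{F_t(y)+R}{M-1}\sum_{k=1}^m\frac{|r_k'(t)|}{r_k(a)}.
\end{equation}
\end{lemma}

\begin{proof}
In the definition of $\Omega$, the term $k=0$ vanishes. The terms with $k>\ell$ exceed the term $k=\ell$ by at most $C\eps_{\ell+1}(t)$. So (C) implies that $\kappa\Omega$ is integrable.

For $\lambda\in\mathbb R_+^m$, let $f(\lambda,y)=U_0(y)+\sum_{j=1}^m\lambda_1\cdots\lambda_jU_j(y)$. This function is affine in each $\lambda_k$, and $F_t=f(r(t),\cdot)$. Its values at the vertices of the box $Q_t=\prod_k[0,Mr_k(t)]$ are the sums that appear in $\Omega(t)$. Therefore
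\[
\Omega(t)=\sup\{-f(\lambda,y):\lambda\in Q_t,\ \|y-z\|\le1\}.
\]
The boxes shrink as $t$ increases, so $\Omega$ is nonincreasing. Since $f(\lambda,\cdot)$ is convex and vanishes at $z$, we have $f(\lambda,y)+R\ge0$ for all $\lambda\in Q_a$.

Let $g_k(\lambda_k)$ be the value of $f(\lambda,y)+R$ when $\lambda_j=r_j(t)$ for $j\ne k$. The function $g_k$ is affine and nonnegative on $[0,Mr_k(a)]$, and $g_k(r_k(t))=F_t(y)+R$. Evaluating it at $Mr_k(a)$ gives
\[
-g_k'\le\frac{F_t(y)+R}{(M-1)r_k(a)}.
\]
Since $\partial_tF_t(y)=\sum_kr_k'(t)g_k'$ and $r_k'\le0$, this proves \eqref{drop2}.

Next, $g_k(0)+g_k(2r_k(t))=2(F_t(y)+R)$, and $g_k(0)=R+\sum_{j<k}\eps_j(t)U_j(y)$. So all the numbers $R+\sum_{j\le k}\eps_j(t)U_j(y)$, $0\le k\le m$, lie in $[0,2(F_t(y)+R)]$. Taking differences gives \eqref{drop1} for $k\ge1$. For $k=0$ we use $U_0\ge0$ and $R\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
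\textbf{Step 1:} A Lyapunov function. Choose $b\in(0,\frac18]$ and $a_0>t_0$ such that $2\kappa'\le1-8b$ on $[a_0,+\infty)$. Fix $M\ge2$ so large that $\eta=2/(M-1)$ satisfies $\eta m\le b/2$. Divide $[a_0,+\infty)$ into intervals $I_n=[a_n,a_{n+1})$ with $\int_{I_n}dt/\kappa=1$.

Since $|\kappa'|\le1$, we have $e^{-1}\le\kappa/\kappa(a_n)\le e$ on $I_{n-1}\cup I_n$. As $\Omega$ is nonincreasing, it follows that
\begin{equation}\label{sum}
\sum_{n\ge1}\kappa(a_n)^2\Omega(a_n)\le e^2\int_{a_0}^{+\infty}\kappa\Omega\,dt<+\infty.
\end{equation}
Let $\rho(t)=\max\{1,\|x(t)-z\|\}$. For $t\in I_n$, define
\[
R(t)=\Omega(a_n)\rho(t),\qquad \nu(t)=\sum_{k=1}^m\frac{|r_k'(t)|}{r_k(a_n)},\qquad N_n=\int_{I_n}\nu\,dt\le m,
\]
\[
\phi(t)=2b+\eta\int_{a_n}^t\Big(\frac{N_n}{\kappa(s)}-\nu(s)\Big)ds .
\]
The function $\phi$ is locally absolutely continuous on $[a_0,+\infty)$, and $b\le\phi\le3b$. It decreases when the controls drop, which will compensate for the energy they inject. Set
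\[
V=\kappa^2F_t(x)+\tfrac12\|u-z\|^2+\phi\,\kappa^2W,\qquad \widetilde W=W+R .
\]
By \eqref{drop1}, $\widetilde W\ge F_t(x)+R\ge0$. By \eqref{id2} and \eqref{id3},
\[
V'=-c\,\kappa F_t(x)-\phi\kappa\|x'\|^2-\kappa D+(1+\phi)\kappa^2\partial_tF_t(x)+\phi'\kappa^2W,
\]
where $c=1-2\kappa'(1+\phi)\in[b,4]$. Using \eqref{drop2} for the second line, we have
\begin{align*}
-c\,\kappa F_t(x)-\phi\kappa\|x'\|^2&\le-b\kappa\widetilde W+4\kappa R,\\
(1+\phi)\kappa^2\partial_tF_t(x)&\le\eta\nu\kappa^2\widetilde W,\\
\phi'\kappa^2W&\le\eta m\kappa\widetilde W-\eta\nu\kappa^2\widetilde W+\eta\nu\kappa^2R .
\end{align*}
Adding these inequalities, we obtain
\begin{equation}\label{lyap}
V'+\tfrac b2\kappa\widetilde W+\kappa D\le\beta\rho,\qquad\text{where }\ \beta=(4\kappa+\eta\nu\kappa^2)\Omega(a_n)\ \text{ on }I_n .
\end{equation}
Since $\int_{I_n}\beta\le e^2(4+\eta m)\kappa(a_n)^2\Omega(a_n)$, the function $\beta$ is integrable by \eqref{sum}.

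\textbf{Step 2:} Weak convergence. By \eqref{sum}, $\kappa^2R\le C\rho$. Hence
\[
V\ge\tfrac12\|u-z\|^2+\tfrac b2\kappa^2\|x'\|^2-2C\rho\ge\tfrac b4\|x-z\|^2-2C\rho .
\]
It follows that $\rho\le V+C_1$ for some constant $C_1$. Then \eqref{lyap} and Gronwall's lemma show that $V$, $x$ and $u$ are bounded. They also show that $V$ has a limit and that $\kappa\widetilde W$ and $\kappa D$ are integrable.

By \eqref{drop1} and H$_3$, we have $\eps_kG_k(x)\le2(m+1)\widetilde W$. Since $G_k(x)$ is bounded, \eqref{conc} holds. Lemma \ref{Criterion} gives the weak convergence to a point of $S_\ell$.

\textbf{Step 3:} The rate. For large $t$, define $s<t$ by $\tau(s)=\tau(t)/2$, and let $R_s=\Omega(s)\sup\rho$. Since $\Omega$ is nonincreasing and $\kappa\Omega$ is integrable, $\tau(s)R_s\to0$. On $[s,t]$ we have $W+R_s\ge0$, and by \eqref{id1} and \eqref{drop2},
\[
(W+R_s)'\le\frac{W+R_s}{M-1}\sum_{k=1}^m\frac{|r_k'|}{r_k(s)}.
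\]
As $e^{m/(M-1)}\le2$, we get $W(t)+R_s\le2(W(t')+R_s)$ for all $t'\in[s,t]$. Integrating against $\kappa(t')\,dt'$ gives
\[
\tfrac12\tau(t)\big(W(t)+R_s\big)\le2\int_s^t\kappa\widetilde W+2\tau(s)R_s\longrightarrow0 .
\]
Together with \eqref{drop1}, applied with $a=s$ and $R=R_s$, this proves \eqref{rate}.

\textbf{Step 4:} Strong convergence. For large $t$ we have $(\kappa^2)'\le\kappa$, and hence $\kappa^2\le2\tau$. So \eqref{rate} gives $V-\frac12\|x-z\|^2\to0$, and $\|x(t)-z\|$ has a limit. If $U_\ell$ is strongly convex, then $D\ge c_0\eps_\ell\|x-z\|^2$ for some $c_0>0$. Since $\kappa D$ is integrable and $\mu_\ell$ is infinite, the limit is $0$.
\end{proof}

\section{Selection of a hierarchical minimizer}

In this section we construct the controls of Theorem \ref{Every}. Fix $z\in S_m$; in case B, take the point that appears in \eqref{holder}. Normalize $U_k(z)=0$ and let $B$ be the closed unit ball centered at $z$. For $1\le k\le m$ and $r\ge0$, put
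\[
\omega_k(r)=\sup_{y\in B}\big\{-rU_k(y)-G_{k-1}(y)\big\}.
\]
This function is convex, nonnegative and zero at $r=0$. It is therefore nondecreasing.

\begin{lemma}\label{Modulus}
We have $\omega_k(r)=o(r)$ as $r\to0$. Moreover, (C) holds if
\begin{equation}\label{levelwise}
\int_{t_0}^{+\infty}\omega_k(Lr_k(t))\,d\mu_{k-1}(t)<+\infty\qquad\text{for all }L\ge1\text{ and }1\le k\le m .
\end{equation}
\end{lemma}

\begin{proof}
If the first assertion fails, there are $\delta>0$, positive numbers $\lambda_n\to0$ and points $y_n\in B$ such that $\lambda_nU_k(y_n)+G_{k-1}(y_n)\le-\delta\lambda_n$. Then $U_k(y_n)\le-\delta$. Also $G_{k-1}(y_n)\to0$, because $U_k$ is bounded on $B$. A weak cluster point $y$ of $(y_n)$ satisfies $y\in S_{k-1}$ and $U_k(y)\le-\delta$. This contradicts $z\in S_k$.

For the second assertion, let $M\ge1$ and $L=mM^m$. On $B$ we have $Lr_jU_j^-\le G_{j-1}+\omega_j(Lr_j)$ for $j\ge1$. Multiplying by $\eps_{j-1}/m$ and using H$_3$, we obtain
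\[
M^j\eps_jU_j^-\le\frac1m\sum_{i<j}\eps_iU_i^++\eps_{j-1}\omega_j(Lr_j).
\]
We sum over $1\le j\le k$ and use $U_0^-=0$. This gives
\[
-\sum_{j=0}^kM^j\eps_jU_j\le\sum_{j=1}^k\eps_{j-1}\omega_j(Lr_j)\quad\text{on }B,
\]
and (C) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Every}]
\textbf{Step 1:} Assertion A. We define $r_1,\dots,r_m$ in turn and put $\eps_k=r_1\cdots r_k$. Suppose that $\mu_{k-1}$ has been defined and is infinite, as is the case for $\mu_0$. By Lemma \ref{Modulus}, there is a decreasing sequence $(\lambda_n)_{n\ge1}$ in $(0,1]$, tending to $0$, such that
\[
\omega_k(n\lambda_n)\le2^{-n}\lambda_n .
\]
Choose $t_0=T_1<T_2<\cdots$ with $\mu_{k-1}([T_n,T_{n+1}])=1/\lambda_n$. Then $T_n\to+\infty$. Let $r_k$ be a nonincreasing $C^\infty$ function that equals $\lambda_n$ on the first half of $[T_n,T_{n+1}]$, halves being measured by $\mu_{k-1}$.

Then $\mu_k([T_n,T_{n+1}])\ge\frac12$, so $\mu_k$ is infinite. For $n\ge L$, the interval $[T_n,T_{n+1}]$ contributes at most $2^{-n}$ to the integral in \eqref{levelwise}. After $m$ steps we have $\ell=m$ and (C) holds. Theorem \ref{Main} gives the conclusion.

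\textbf{Step 2:} Assertion B. We use the {\L}ojasiewicz inequality in the following form \cite[Theorem 6.4]{BM}. If $f,g$ are subanalytic functions on the same set, with compact graphs, and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|\le C|f|^a$ for some $C,a>0$. In the subanalytic case it applies on $B$ to $f=G_{k-1}$ and $g=U_k^-$. Decreasing $a$ if necessary, we obtain \eqref{holder}.

Now assume \eqref{holder}. Then
\[
\omega_k(r)\le\sup_{g\ge0}\,(Crg^a-g)=C'r^{1+a'},\qquad a'=\frac{a}{1-a}>0 .
\]
For the stated controls, $r_k=\exp(s^{1-k/m}-s^{1-(k-1)/m})$. Since $s\ge1$, this ratio is nonincreasing and at most $1$. Moreover $d\mu_k=\exp(s^{1-k/m}-1)\,ds$, so $\ell=m$, and
\[
\int r_k^{1+a'}d\mu_{k-1}=\int_1^{+\infty}\exp\big((1+a')s^{1-k/m}-a's^{1-(k-1)/m}-1\big)\,ds<+\infty .
\]
Thus \eqref{levelwise} holds and Theorem \ref{Main} applies. Since $\eps_k\ge\eps_m=1/(1+\tau)$, the estimate \eqref{rate} gives $U_k(x(t))\to U_k(z)$.
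\end{proof}

\section{Common minimizers and the critical damping}

For $\gamma=3/t$, the term $(2\kappa'-1)\kappa F_t(x)$ in \eqref{id2} vanishes. We recover \eqref{conc} from the remaining dissipation $\kappa D$ and the smoothness of the potentials.

\begin{proof}[Proof of Theorem \ref{Common}]
Let $z$ be a common minimizer of $U_0,\dots,U_\ell$. For $k\le\ell$, the set $S_k$ then consists of the common minimizers of $U_0,\dots,U_k$. We use the notation of Section 2 and put
\[
\widehat F_t=\sum_{k=0}^m\eps_k(t)(U_k-\inf U_k)\ge0,\qquad \mathcal E=\kappa^2\widehat F_t(x)+\tfrac12\|u-z\|^2 .
\]
We have $\partial_t\widehat F_t\le0$, and $2\kappa'\le1$ for large $t$. Also $\langle\nabla F_t(x),x-z\rangle=D+\widehat F_t(x)-\widehat F_t(z)$. Therefore, for large $t$,
\[
\mathcal E'\le2\kappa\kappa'\widehat F_t(x)-\kappa\langle\nabla F_t(x),x-z\rangle\le-\kappa D+\kappa\widehat F_t(z)\le-\kappa D+C\kappa\eps_{\ell+1}.
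\]
It follows that $\mathcal E$ is bounded, which is the stated rate, and that $\kappa D$ is integrable. Hence $u$ is bounded, and so is $x$ by \eqref{hull}.

Write $D=\sum_j\eps_jD_j$, where $D_j=\langle\nabla U_j(x),x-z\rangle-U_j(x)\ge0$. Let $j\le\ell$. Since $\nabla U_j(z)=0$ and $x$ is bounded, H$_1$ provides $K>0$ such that
\[
0\le U_j(z+\lambda(x-z))\le K\lambda^2\qquad(0\le\lambda\le1).
\]
On the other hand, convexity gives
\[
U_j(z+\lambda(x-z))\ge U_j(x)-(1-\lambda)(U_j(x)+D_j)\ge\lambda U_j(x)-D_j .
\]
Taking $\lambda=U_j(x)/(2K)\in[0,\frac12]$, we find $U_j(x)^2\le4KD_j$. Thus $\kappa\eps_jU_j(x)^2$ is integrable for $j\le\ell$. Since $\eps_k\le\eps_j$ for $j\le k$, this implies \eqref{conc}. Lemma \ref{Criterion} completes the proof.
\end{proof}

\section{Optimality of the results}

We prove the three parts of Theorem \ref{Sharp} separately. In all the examples the gradients are globally Lipschitz, so a solution defined for large $t$ extends back to $t_0$.

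\begin{proof}[Proof of R$_1$]
Suppose first that $\int\kappa\eps<+\infty$. Take $\Phi=0$ and $U(y)=\sqrt{1+y^2}$, so that $|u'|\le\kappa\eps$. A solution that starts at rest from a point larger than $1+\int_{t_0}^{+\infty}\kappa\eps$ satisfies $u\ge1$. By \eqref{hull} it also satisfies $x\ge1$.

Suppose now that $\int\kappa\eps=+\infty$. For $n\ge1$, choose $T_n<T_n'$ such that $\int_{t_0}^{T_n}\kappa\eps\ge n^2$ and $\int_{T_n}^{T_n'}dt/\kappa=1$. On $l^2(\mathbb N)$, put
\[
\Phi(y)=\frac12\sum_{n\ge1}\frac{y_n^2}{1+\tau(T_n')},\qquad U(y)=-\sum_{n\ge1}\frac{y_n}n .
\]
Then $S_0=S_1=\{0\}$. If a solution satisfied $\|x\|\le K$, then \eqref{id1} would give $u_n\ge n-\|u(t_0)\|-K$ on $[T_n,T_n']$. Integrating $x_n'=(u_n-x_n)/\kappa$ over this interval, we would get $2K\ge n-\|u(t_0)\|-2K$ for every $n$. This is impossible.
\end{proof}

\begin{proof}[Proof of R$_2$]
The equation is $x''+\frac3tx'+\min\{x,0\}+\eps(t)=0$, and $u=x+\frac t2x'$. It describes a ball bouncing on an elastic floor. We lower the gravity $\eps$ at each bounce.

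Let $s_0$ be large, set $\eps=s_0^{-2}$ up to time $s_0$, and prescribe $x(s_0)=0$ and $u(s_0)=-1$. Suppose that we have reached a time $s_n$ at which
\[
x(s_n)=0,\qquad u(s_n)=-h_n,\qquad \tfrac12\le h_n\le2,\qquad s_n^{-2}\le\eps(s_n)\le20s_n^{-2}.
\]
On $[s_n,s_n+1]$ we lower $\eps$ smoothly to $s_n^{-2}$, and we keep this value until the time $s_{n+1}$ defined below.

As long as $x\le0$, the function $Y(\sigma)=s_nx(s_n+\sigma)/(2h_n)$ coincides with the solution of the linear problem
\[
Y''+Y=-\frac3{s_n+\sigma}Y'-\frac{s_n}{2h_n}\eps(s_n+\sigma),\qquad Y(0)=0,\quad Y'(0)=-1 .
\]
That solution equals $-\sin\sigma+O(1/s_n)$ in $C^1([0,4])$, with an absolute constant. So $x$ is negative until a first zero $s_n'=s_n+\pi+O(1/s_n)$, and
\[
h_{n+1}:=u(s_n')=h_n\big(1+O(1/s_n)\big).
\]
After $s_n'$, and as long as $x\ge0$, we have explicitly
\[
u(t)=h_{n+1}-\frac{t^2-s_n'^2}{4s_n^2},\qquad
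x(t)=\Big(1-\frac{s_n'^2}{t^2}\Big)\Big(h_{n+1}-\frac{t^2-s_n'^2}{8s_n^2}\Big).
\]
The next zero of $x$ is given by $s_{n+1}^2=s_n'^2+8h_{n+1}s_n^2$, and $u(s_{n+1})=-h_{n+1}$.

While the numbers $h_n$ remain in $[\frac12,2]$, we have $5s_n^2\le s_{n+1}^2\le20s_n^2$, and hence $\sum_n1/s_n\le2/s_0$. For $s_0$ large enough they therefore remain in this interval, and the construction continues indefinitely.

The resulting control satisfies $1\le t^2\eps(t)\le400$ for $t\ge s_0$, so $\ell=1$. For $z=0$, the supremum in (C) is at most $M^2\eps^2/2$, so (C) holds. Finally $x(s_n)=0$, whereas $x(t)\ge\frac1{12}$ when $t^2=s_n'^2+4h_{n+1}s_n^2$.
\end{proof}

\begin{proof}[Proof of R$_3$]
Sufficiency follows from \eqref{rate}. Assume that $\liminf\tau\eps=0$. We use a spiral of the kind introduced by Baillon \cite{Ba} and Hundal \cite{Hu}, and we let the trajectory move along it only while the control is negligible.

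Fix $b\in(0,1]$ such that $2\kappa'(1+b)\le1$ for large $t$. Let $\delta\in(0,\frac18]$ be a small number, to be chosen in terms of $b$.

\textbf{Step 1:} The spiral. Let $(e_n)_{n\ge1}$ be the canonical basis of $l^2(\mathbb N)$. Choose integers $N_n\ge2$ with $\sum_n\pi^2/(4N_n)\le\delta$. Starting from $y_1=e_1$, project successively onto the rays spanned by
\[
\cos\frac{i\pi}{2N_n}\,e_n+\sin\frac{i\pi}{2N_n}\,e_{n+1},\qquad i=1,\dots,N_n,\quad n=1,2,\dots
\]
This defines points $y_j$. Put $v_j=y_{j+1}-y_j$ and $C_j=\{y:\langle v_j,y\rangle\ge0\}$. Then
\[
v_j\perp y_{j+1},\qquad \sum_j\|v_j\|^2\le\delta,\qquad \tfrac34\le\|y_j\|\le1 .
\]
If $y_{j+1}$ is obtained with the angle $\vartheta=i\pi/(2N_n)$, then $v_j$ is a positive multiple of $-\sin\vartheta\,e_n+\cos\vartheta\,e_{n+1}$. Consequently $C_j$ contains every $y_{j'}$ with $j'>j$. We call \emph{$n$-th group} the set of steps leading from the ray of $e_{2n-1}$ to the ray of $e_{2n+1}$.

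\textbf{Step 2:} The potentials. We use $\tau$ as a time variable and regard $\eps$ as a function of it. Put $\delta_j=\delta^24^{-j}$ and $L_j=\log(1+1/\delta_j)$. Then $\sum_j\delta_j\le\delta$ and $\sum_j\delta_jL_j\le\sum_j\sqrt{\delta_j}=\delta$.

We choose times $\tau_j$ and write $\tau_j^+=\tau_j(1+L_j/\delta_j)$. Inside a group we set $\tau_{j+1}=\tau_j^+$. If $j$ and $j'$ are the first and last steps of the $n$-th group, the ratio $\tau_{j'}^+/\tau_j$ is thus fixed in advance. Since $\liminf\tau\eps=0$, we can take $\tau_j$ later than the end of the previous group and such that
\[
\eps(\tau_j)\,\tau_{j'}^+\le2^{-n}\delta .
\]
We call $[\tau_j,\tau_{j'}^+]$ the $n$-th window. We also take $\tau_1\ge1$ so large that $\kappa^2\le2\tau$ and $2\kappa'(1+b)\le1$ from then on. With $w_j=\delta_j/\tau_j$, define
\[
\Phi(y)=\frac12\sum_jw_j\operatorname{dist}(y,C_j)^2,\qquad U(y)=\frac12\sum_n\langle y,e_{2n}\rangle^2 .
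\]
These functions are convex, have Lipschitz gradients, and attain their minimum $0$ at $z=0$.

\textbf{Step 3:} An approximate gradient curve. For $\tau\in[\tau_j,\tau_{j+1}]$, put
\[
\bar x=y_{j+1}-\xi v_j,\qquad \xi=\big[(1+\delta_j)\exp(-w_j(\tau-\tau_j))-\delta_j\big]^+ .
\]
The curve $\bar x$ is continuous. We have $\xi\le\exp(-w_j(\tau-\tau_j))$. Moreover $d\xi/d\tau=-w_j(\xi+\delta_j)$ on $(\tau_j,\tau_j^+)$, and $\xi=0$ afterwards. Let
\[
\bar g=\nabla F_t(\bar x),\qquad h(\tau)=\sum_{i:\,\tau_i>\tau}w_i+\eps\,\mathbf 1_{\text{windows}} .
\]
By construction, $\tau h\le2\delta$ and $\int h\,d\tau\le2\delta$. Here and below, integrals are taken over $\tau\ge\tau_1$.

On $[\tau_j,\tau_{j+1})$, the point $\bar x$ belongs to $C_i$ for all $i<j$, and its projection onto $C_j$ is $y_{j+1}$. Outside the windows, $U(\bar x)=0$. Since $\|\bar x\|\le1$, it follows that
\[
\|\bar g+w_j\xi v_j\|\le h,\qquad F_t(\bar x)\le\tfrac12w_j\xi^2\|v_j\|^2+\tfrac12h .
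\]
On the same interval we have $\int w_j\xi^2d\tau\le\frac12$ and $\int\tau w_j^2\xi^2d\tau\le\frac{\delta_j}2+\frac14\le1$. Put $\zeta=\bar x'+\kappa\bar g$, where the prime still denotes $d/dt$. Summing over $j$, we obtain
\begin{equation}\label{small}
\int\|\zeta\|\,dt\le3\delta,\qquad\int\kappa F_t(\bar x)\,dt\le2\delta,\qquad\int\kappa^3\|\bar g\|^2dt\le6\delta .
\end{equation}
At the time $T$ defined by $\tau(T)=\tau_1$, we also have $\kappa(T)^2F_T(e_1)\le4\delta$.

\textbf{Step 4:} Comparison with a solution. Let $x$ be the solution with $x(T)=e_1$ and $x'(T)=0$. For a closed convex set $C$, the gradient of $\frac12\operatorname{dist}(\cdot,C)^2$ is $A=I-P_C$, where $P_C$ is the projection onto $C$. This map is firmly nonexpansive, so
\[
\langle Ax-A\bar x,x-\bar x\rangle\ge\|Ax-A\bar x\|^2\ge\tfrac12\|Ax\|^2-\|A\bar x\|^2 .
\]
The function $F_t$ is a positive combination of such squared distances. Hence
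\[
\langle\nabla F_t(x)-\bar g,x-\bar x\rangle\ge F_t(x)-2F_t(\bar x).
\]
Let $V=\frac12\|u-\bar x\|^2+\kappa^2F_t(x)+b\kappa^2W$. From \eqref{id1}, \eqref{id3} and $\partial_tF_t\le0$, we get
\begin{align*}
V'&\le-\kappa\langle\nabla F_t(x)-\bar g,x-\bar x\rangle+2\kappa\kappa'(1+b)F_t(x)\\
&\qquad+\kappa^2\langle\bar g,x'\rangle-b\kappa\|x'\|^2+\|\zeta\|\,\|u-\bar x\|\\
&\le2\kappa F_t(\bar x)+\frac{\kappa^3}{4b}\|\bar g\|^2+\|\zeta\|\sqrt{2V}.
\end{align*}
Since $V(T)\le8\delta$, the bounds \eqref{small} give, for every $t\ge T$,
\[
\max_{[T,t]}V\le\Big(12+\frac3{2b}\Big)\delta+3\delta\sqrt{2\max_{[T,t]}V}.
\]
Therefore $V\le C_b\delta$, where $C_b$ depends only on $b$. If $\delta$ is small enough, then for all $t\ge T$,
\[
\|x-\bar x\|\le\|u-\bar x\|+\kappa\|x'\|\le\sqrt{2V}+\sqrt{2V/b}\le\tfrac14 .
\]
For each $n$, the curve $\bar x$ passes through a point $\lambda e_{2n}$ with $\lambda\ge\frac34$. At that time $U(x)\ge\frac18$. Thus $\limsup_{t\to+\infty}U(x(t))\ge\frac18>\min U$.
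\end{proof}

\end{document}
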